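# An Iterated-Logarithm Hierarchy for Computing the Behavioral Distance of Composed Fuzzy-Transition Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—The behavioral distance of Cao, Wang, Sun, and Chen is non-expansive under parallel composition and product, which gives a cheap upper estimate for composed systems. We study the cost of replacing this estimate by the true value when $n$ components are drawn from one fixed finite fuzzy-transition system (FTS). The cost is governed by the number $h$ of layers in which the two combinators are nested. One layer takes polynomial time. For fixed $h\ge2$, time $2^{O(n/\ell^{\varepsilon})}$ suffices, where $\ell$ is the $(h-2)$-fold iterated logarithm of $n$ and $\varepsilon>0$ depends only on the FTS. Conversely, for every $h\ge2$ and $\varepsilon>0$, there is an FTS for which no deterministic algorithm achieves this time. With no bound on $h$, time $2^{O(n)}$ always suffices, and for one FTS time $2^{o(n)}$ does not. The lower bounds are unconditional. They hold even for telling distance $0$ from distance $1$ between systems that differ in a single component.

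## I. INTRODUCTION

Large systems are usually assembled from many copies of a few small components. Their state spaces grow exponentially with the number of copies, so one would like to compare two such systems without listing their states.

For fuzzy-transition systems (FTSs), the literature offers two ways to make the comparison. The first is compositional. Cao *et al.* [1] defined a behavioral distance $d_f$ that vanishes exactly on bisimilar states, and proved that parallel composition and product are non-expansive. Replacing one component by another therefore changes a system by at most the distance between the two components. This estimate is immediate, but it can be $1$ when the true distance is $0$.

The second way is to construct the composed system explicitly. Chen, Han, and Cao [2] compute $d_f$ in time polynomial in the size of an explicit FTS, and Nguyen [3] gives efficient algorithms for bisimulations of such systems. For $n$ components taken from a fixed FTS, this yields the exact distance in time $2^{O(n)}$.

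We ask how cheaply the estimate of [1] can be made exact. The answer depends on how often the two combinators alternate. Let $h$ be the number of layers of composition. We obtain the following running times.

| Layers $h$ | Time |
|---|---|
| $1$ | $n^{O(1)}$ |
| $2$ | $2^{O(n^{1-\varepsilon})}$ |
| $3$ | $2^{O(n/(\log n)^{\varepsilon})}$ |
| $4$ | $2^{O(n/(\log\log n)^{\varepsilon})}$ |
| each further layer | one more logarithm |
| unbounded | $2^{O(n)}$ |

Here $\varepsilon=1/(w+2)$, where $w$ measures the size of the fixed FTS. Our main theorem shows that, for each fixed $h\ge2$ and in the worst case over FTSs, this bound is optimal up to a factor in $\varepsilon$ that depends only on $h$. It also shows that $O(n)$ cannot be replaced by $o(n)$ in the last row. The lower bounds apply to every sound estimate that falls below $1$ whenever the true distance is $0$.

The closest earlier results concern classical systems. Rabinovich [4] studied the complexity of equivalences between compositions of finite agents. Laroussinie and Schnoebelen [5] and Sawa and Jančar [6] proved EXPTIME-hardness for bisimilarity and many other relations. In those problems the components are part of the input. Here the components and labels are fixed, there is no hiding or renaming, and the bounds locate the exponent of the running time.

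Several of our tools are borrowed. The upper bounds use symmetry reduction [7], together with the fact that counting unordered trees of bounded height produces iterated logarithms [8]. The lower bounds use Defender's forcing [9] and nested encodings of numbers in the style of [10], [11]. The main new step is to make a single layer of composition carry a whole layer of such an encoding, using only a fixed set of labels. This is what makes the two bounds meet.

Section II recalls FTSs and their compositions, and Section III gives the upper bounds. Section IV shows that the distance between two composed systems decides a game played on their syntax tree. Section V derives the lower bounds, and Section VI lists some remaining questions. The longer proofs are in Appendix A.

## II. FUZZY-TRANSITION SYSTEMS AND THEIR COMPOSITIONS

This section fixes the notation and states the results that we use from [1] and [2].

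Let $\mathcal F(S)$ be the set of functions $\mu:S\to[0,1]$. We write $\mu(U)=\max_{s\in U}\mu(s)$ and $\mathrm{supp}(\mu)=\{s:\mu(s)>0\}$, and we denote the characteristic function of $\{s\}$ by $\hat s$.

*Definition 1:* An *FTS* is a triple $(S,A,\delta)$, where $\delta(s,a)\subseteq\mathcal F(S)$ for each state $s\in S$ and label $a\in A$. Throughout, $S$, $A$, and all sets $\delta(s,a)$ are finite, and all degrees are rational. The *width* of the FTS is
$$w=|S|+\max_{a\in A}\sum_{s\in S}\ \sum_{\mu\in\delta(s,a)}\max\{1,|\mathrm{supp}(\mu)|\}.$$
A state $s$ *enables* $a$ if $\delta(s,a)$ contains a nonzero function.

A *bisimulation* is an equivalence relation such that, whenever $s,t$ are related and $\mu\in\delta(s,a)$, some $\eta\in\delta(t,a)$ satisfies $\mu(C)=\eta(C)$ for all classes $C$. Bisimilarity is written $\sim$.

Given a pseudo-ultrametric $d$ on $S$, put $\hat d(\mu,\eta)=1$ if $\mu(S)\ne\eta(S)$. Otherwise let $\hat d(\mu,\eta)$ be the minimum of $\max_{s,t}\min\{d(s,t),x_{st}\}$ over nonnegative matrices with row maxima $\mu$ and column maxima $\eta$. The *behavioral distance* $d_f$ is the pointwise least $d$ such that $d(s,t)$ is the maximum, over $a$, of the Hausdorff distance under $\hat d$ between $\delta(s,a)$ and $\delta(t,a)$. We need the following facts.

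- (F1) $d_f$ is a pseudo-ultrametric, and $d_f(s,t)=0$ if and only if $s\sim t$. The value $d_f(s,t)$ depends only on the states reachable from $s$ and $t$ [1, Theorems 2 and 4, Corollary 2].
- (F2) Every value of $d_f$ is $0$, $1$, or a degree occurring in the FTS. For an explicitly given FTS, $d_f$ is computable in polynomial time [2, Lemma 4 and Theorem 5].

*Definition 2:* Each state is a *term* of size $1$ and depth $0$. If $u_1,\ldots,u_k$ are terms and $k\ge2$, then so are the *parallel composition* $u_1|\cdots|u_k$ and the *product* $u_1\|\cdots\|u_k$. Their size is the sum of the sizes of the $u_i$, and their depth is one more than the greatest depth of the $u_i$.

A parallel composition enables $a$ if some $u_i$ does. A product enables $a$ if every $u_i$ does. If the composed term enables $a$, its $a$-transitions lead to the distributions
$$(v_1,\ldots,v_k)\longmapsto\min_i\mu_i(v_i),$$
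where $\mu_i\in\delta(u_i,a)$ if $u_i$ enables $a$, and $\mu_i=\hat u_i$ otherwise. The tuple stands for the term built from the $v_i$ by the same combinator. If the composed term does not enable $a$, it has no $a$-transition.

These are the binary combinators of [1, Section V], with repeated uses of one combinator merged into a single layer. Transitions preserve the shape of a term. Any two terms therefore lie in a finite FTS, and their distance is defined. Non-expansiveness [1, Theorem 5] says that
$$d_f(u_1\circ u_2,\,v_1\circ v_2)\le\max\{d_f(u_1,v_1),\,d_f(u_2,v_2)\}\tag{1}$$
for either combinator $\circ$.

We call an FTS *classical* if each $\delta(s,a)$ is empty or consists of the characteristic function of one nonempty set. We then write $s\xrightarrow{a}t$ for each $t$ in that set. Terms over a classical FTS again form a classical FTS. There $\sim$ is ordinary strong bisimilarity, and by (F1) and (F2), non-bisimilar terms are at distance $1$.

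Finally, put $\lg x=\max\{1,\log_2x\}$ and
$$\ell_2(n)=n,\qquad \ell_{h+1}(n)=\lg\ell_h(n).$$
Running times are worst-case times of deterministic Turing machines on terms of size at most $n$. Implied constants may depend on the fixed FTS and, when the depth is bounded, on $h$.

## III. UPPER BOUNDS

In this section we exploit the fact that reordering the arguments of a combinator does not change behavior. A *class* will be a term taken up to such reorderings.

*Example 1:* Let $|S|=q$. There are $q^n$ terms of the form $s_1\|\cdots\|s_n$, but they form only $\binom{n+q-1}{q-1}$ classes. In $s_1|(s_2\|(s_3|\cdots))$, only the two innermost components are interchangeable, so the number of classes remains exponential.

The next lemma interpolates between these cases.

*Lemma 1:* Fix $q$ and $h$. The classes of terms over $q$ letters have prefix-free binary codes such that a class of size $n$ has a code of length

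1. $O(n)$, with no restriction on the depth;
2. $O(\lg n)$, for depth at most $1$;
3. $O(n/\ell_h(n)^{1/(q+2)})$, for depth at most $h$, where $h\ge2$.

A representative can be recovered from its code in time polynomial in $n$.

*Proof:* See Appendix A. ∎

Transitions between classes can also be described by terms, over a larger alphabet. This lets us build the quotient without first building the composed system.

*Theorem 1:* Fix an FTS of width $w$. The distance between two terms of size at most $n$ can be computed in time

1. $n^{O(1)}$, for depth at most $1$;
2. $2^{O(n/\ell_h(n)^{1/(w+2)})}$, for depth at most $h$, where $h\ge2$ is fixed;
3. $2^{O(n)}$, for arbitrary depth.

*Proof:* See Appendix A. ∎

## IV. GAMES ON TERMS

We now prepare the lower bounds by using a term as a memory. The first subsection shows how to inspect this memory. The second relates a game on it to the distance, and the third turns logical formulas into parts of such games.

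### A. Boards and Probes

A *board* is a finite rooted tree with at least two nodes. A node is *even* or *odd* according to its depth, and the root has depth $0$.

Fix a finite set $X$ of *local states*, each of which records a *level*. A *position* $\pi$ assigns to every non-root node a local state of the correct level. For boards of bounded height, the level of a node is its depth. For boards of unbounded height, it is the parity of the depth. We say that a node is *in* $P\subseteq X$ if its local state is. The root is in no such set.

Given a position $\pi$ and a further state $c$, we form a term $T(c,\pi)$. Place $c$ at the root and the local states at the other nodes. The term of a childless node is its state. The term of any other node combines its own state with the terms of its children, by $\|$ at even nodes and by $|$ at odd nodes. Thus the size of $T(c,\pi)$ is the number of nodes, and its depth is the height of the board.

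On enabled labels, the combinators act as conjunction and disjunction. We apply this to four labels at once. Let $V$ be the sublattice of $\{0,1\}^4$ consisting of
$$\mathbf 0=0000,\quad\gamma=1000,\quad\alpha=1100,\quad\beta=1010,\quad\gamma'=1110,\quad\mathbf 1=1111.$$
Then $\gamma=\alpha\wedge\beta$ and $\gamma'=\alpha\vee\beta$, and each of these two elements is comparable with every element of $V$.

*Definition 3:* A *probe* consists of a *target* $\theta\in\{\gamma,\gamma'\}$ and a nonempty set $O(\sigma)\subseteq V$ for each $\sigma\in X$.

At a position $\pi$, let the root output $\mathbf1$ and every other node $v$ output some element of $O(\pi(v))$. The *value* of an even node is the meet of its output and the values of its children. The value of an odd node is their join. Let $\mathrm{Out}(\pi)$ be the set of possible values of the root.

We require $\mathbf1\in\mathrm{Out}(\pi)$ for all positions. The probe *passes* at $\pi$ if $\theta\notin\mathrm{Out}(\pi)$.

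*Example 2:* Consider a board of height $1$, and let $\theta=\gamma$. Allow every non-root node to output $\mathbf0$ or $\mathbf1$, and allow the nodes in $P$ to output $\alpha$ or $\beta$ as well. With one node in $P$, we get $\mathrm{Out}(\pi)=\{\mathbf0,\alpha,\beta,\mathbf1\}$. With two or more, $\gamma$ also occurs. So the probe passes exactly when at most one node is in $P$.

The following three kinds of assertion are all that we need.

*Lemma 2:* Let $P,Q\subseteq X$. For each assertion below, there are one or two probes, independent of the board, that all pass exactly when the assertion holds.

1. $\mathsf{cover}(P,Q)$: every node in $P$ has a proper ancestor in $Q$.
2. $\mathsf{single}(P)$: at most one node is in $P$.
3. $\mathsf{some}_i(P,Q)$, when levels are depths and $i\ge1$: every node of depth $i$ in $P$ has a child in $Q$.

*Proof:* See Appendix A. ∎

Two instances of $\mathsf{cover}$ receive their own names. First, $\mathsf{none}(P)=\mathsf{cover}(P,\emptyset)$ says that no node is in $P$. Second, when levels are depths, $\mathsf{all}_i(P,Q)$ says that every node of depth $i$ in $P$ has all its children in $Q$. This is $\mathsf{cover}(P',Q')$, where $P'$ consists of the states of level $i+1$ outside $Q$, and $Q'$ of the states of level $i$ outside $P$.

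### B. Programs and Behavioral Distance

An *update* assigns to each local state a nonempty set of local states of the same level. To apply it to a position, one chooses a result independently at every non-root node.

*Definition 4:* A *program* is a finite directed graph with three kinds of vertex. At a *Prover vertex*, each outgoing edge carries an update. A *Refuter vertex* has at least one outgoing edge, and its outgoing edges carry the identity update. A *probe vertex* carries a probe and has no outgoing edge.

On a given board, the *winning* pairs $(p,\pi)$ form the least set closed under the following rules.

1. For a probe vertex $p$, the pair is winning if the probe passes at $\pi$.
2. For a Prover vertex $p$, it is winning if some edge $p\to p'$ can update $\pi$ to a position $\pi'$ with $(p',\pi')$ winning.
3. For a Refuter vertex $p$, it is winning if $(p',\pi)$ is winning for every edge $p\to p'$.

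The root component of a term can execute such a program.

*Lemma 3:* For every program there is a classical FTS, whose states include $X$ and two states $p^0,p^1$ for each vertex $p$, such that on every board and at every position,
$$d_f\big(T(p^0,\pi),T(p^1,\pi)\big)=\begin{cases}1,&\text{if }(p,\pi)\text{ is winning,}\\0,&\text{otherwise.}\end{cases}$$
Suppose that the program has $k$ vertices, that its out-degrees are at most $K$, and that each update has at most $K$ results per state. Then the width is $O(|X|+k)$, with a constant depending only on $K$.

*Proof:* See Appendix A. ∎

### C. Checking Formulas

An assertion is placed in a program as a Refuter vertex, with one edge to each of its probes and one edge to the next instruction. Prover loses at a false assertion, and a true assertion has no effect.

A *routine* is a program fragment with an entry and an exit, built from updates, Prover choices, and assertions. A *run* is a finite execution from entry to exit in which every assertion is true. By Definition 4, Prover wins at the entry exactly when some run ends in a winning pair at the exit.

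From now on, a local state consists of a level, some *data*, and some Boolean *flags*. We identify a flag with the set of nodes where it is set. The update "guess $F$" resets the flag $F$ arbitrarily at each node. Assignments such as $G:=G\cup F$ are updates too.

*Definition 5:* On boards of bounded height, consider variables that each range over the nodes of one fixed positive depth. For sets $D,D'$ of data values, the atomic formulas are
$$D(x)\qquad\text{and}\qquad\#(x,D)\le\#(y,D').$$
The first says that the data of $x$ lie in $D$. In the second, $\#(x,D)$ is the number of children of $x$ with data in $D$.

*Formulas* are built from these by Boolean connectives and the quantifiers $\exists y\prec x$ and $\forall y\prec x$, which range over the children of $x$. A *sentence* has the form $\forall x\forall y\,\varphi(x,y)$, where $x,y$ range over the children of the root.

*Lemma 4:* For every sentence there is a routine that changes no data and has a run exactly from the positions satisfying the sentence. Its size is linear in the length of the sentence, and its number of flags depends only on the quantifier depth. Its out-degrees and its numbers of update results per state are at most $3$.

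*Proof:* See Appendix A. ∎

*Remark 1:* The restriction to universal quantifiers at the root comes from (1). Adding a factor to the outermost product cannot increase the distance. Hence no program can require that some child of the root exist.

## V. LOWER BOUNDS

This section shows that a fixed FTS can use a term as a work tape with nearly as many cells as Lemma 1 allows.

### A. Tapes

Fix a finite set $\Gamma$ of *contents*. A *tape* is a board with a linearly ordered set of non-root nodes, called *cells*. Its nodes hold fixed auxiliary data, which include marks on the first and last cells. Each cell also holds a content, as part of its data. A routine *checks* a relation $R\subseteq\Gamma\times\Gamma$ if it changes no data and has a run exactly when the contents of every two consecutive cells are related by $R$.

The children of a node are unordered, so the order of the cells has to be recorded in the auxiliary data. We give each node an index among its siblings, and spread the bits of this index over the cells below it. Only the indices of the cells themselves require extra nodes, and these indices are small.

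*Lemma 5:* In each of the following cases there is a family of tapes, one for each $m\ge1$, constructible in time polynomial in $m$. For every $R$, a single routine checks $R$ on the whole family.

1. For fixed $h\ge2$ and $r\ge1$, the tape has at least $m$ cells, height at most $h$, and $O(m\,\ell_h(m)^{1/r})$ nodes. There are at most $cr$ local states and routine vertices, where $c$ depends only on $h$ and $\Gamma$. Out-degrees and numbers of update results per state are at most $3$.
2. With no bound on the height, the tape has $m$ cells and $m+1$ nodes.

*Proof:* See Appendix A. ∎

### B. The Hierarchy

Running an alternating Turing machine on these tapes gives the main result. For an FTS with distinguished states $c_0,c_1$, the *replacement problem* asks, given terms $u_1,\ldots,u_k$, whether
$$d_f(c_0\|u_1\|\cdots\|u_k,\ \ c_1\|u_1\|\cdots\|u_k)=0.$$
The size and depth of an instance are those of the two products.

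*Theorem 2:*

1. For every $h\ge2$ there is a constant $C_h$ with the following property. For every $r\ge1$, there is a classical FTS of width at most $C_hr$, with states $c_0,c_1$, whose replacement problem at depth at most $h$ cannot be solved in time
$$2^{o(n/\ell_h(n)^{1/r})}.$$
2. There is a classical FTS, with states $c_0,c_1$, whose replacement problem at arbitrary depth cannot be solved in time $2^{o(n)}$.

Each of these problems is also EXPTIME-complete.

*Proof:* See Appendix A. ∎

Taking $r>1/\varepsilon$ gives the lower bound stated in the abstract. Moreover, for fixed $h$ and large $w$, the exponent $1/(w+2)$ in Theorem 1 has the best possible order of magnitude. The layers also form a strict hierarchy.

*Corollary 1:* For every $h\ge2$, there is an FTS for which distances at depth $h+1$ cannot be computed in time $2^{O(n/\ell_h(n)^\varepsilon)}$ for any $\varepsilon>0$. At depth $h$, every FTS admits such a bound.

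*Proof:* We have $n/\ell_h(n)^\varepsilon=o(n/\ell_{h+1}(n))$. Apply Theorem 2 at depth $h+1$ with $r=1$, and Theorem 1 at depth $h$. ∎

We can now return to the estimate (1).

*Corollary 2:* For the FTSs of Theorem 2, the same time lower bounds hold for each of the following tasks:

1. approximating $d_f$ with additive error less than $1/2$;
2. computing an upper bound on $d_f$ that is less than $1$ whenever $d_f=0$.

*Proof:* All distances between terms over these FTSs are $0$ or $1$. Either task therefore solves the replacement problem. ∎

## VI. CONCLUSION AND FUTURE WORK

We have related the cost of computing the behavioral distance to the alternation of parallel composition and product. For a fixed FTS and a fixed number of layers, symmetry reduction gives subexponential time. From two layers on, in the worst case over FTSs, no deterministic algorithm improves on it beyond a factor in $\varepsilon$ depending on the number of layers. With unbounded alternation, exponential time is unavoidable.

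Three questions remain. First, we have not determined the best constant $C_h$, or whether it can be made independent of $h$. Second, our FTSs have many states and labels, and it would be useful to know how few suffice, particularly for unlabeled systems. Third, Theorem 2 concerns specially constructed FTSs. One may look for natural conditions on the components under which both combinators can be used and the distance remains computable in polynomial time.

## APPENDIX A

*Proof of Lemma 1:* We write all integers in self-delimiting binary. A term with $n$ leaves has fewer than $n$ inner nodes. Its parenthesized form therefore takes at most $cn$ bits, for a constant $c$. At depth at most $1$, it suffices to give the combinator, if any, and the multiplicities of the $q$ letters. This proves the first two claims.

For the third, put $\varepsilon=1/(q+2)$ and use induction on $h$. We may assume that $n$ is large. Call an argument of the outermost combinator *small* if its size is at most a threshold $K$, and *large* otherwise. The code consists of $n$, the combinator, a multiplicity for every possible small argument in a fixed order, the number of large arguments, and their codes for depth $h-1$.

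For $h=2$, take $K=n^{1/(q+1)}$. There are $O(K^q)$ classes of small arguments, and there are at most $n/K=K^q$ large arguments. Each entry takes $O(\lg n)$ bits. The total length is $O(n^{q/(q+1)}\lg n)=O(n^{1-\varepsilon})$.

For $h\ge3$, take $K=(\lg n)/(2c)$. By the first claim there are $O(\sqrt n)$ possible small arguments, so their multiplicities take $O(\sqrt n\lg n)$ bits. If the large arguments have sizes $n_j>K$, their codes have total length
$$O\Big(\sum_j\frac{n_j}{\ell_{h-1}(n_j)^\varepsilon}\Big)=O\Big(\frac n{\ell_{h-1}(K)^\varepsilon}\Big)=O\Big(\frac n{\ell_h(n)^\varepsilon}\Big),$$
because $\ell_{h-1}(K)=\Omega(\ell_{h-1}(\lg n))=\Omega(\ell_h(n))$. This bound also absorbs $\sqrt n\lg n$.

The lists of possible small arguments can be generated in polynomial time. Hence decoding takes polynomial time. ∎

*Proof of Theorem 1:* Let $g(n)$ be the relevant bound of Lemma 1, for $q=w$ and sizes at most $n$. Over any alphabet of at most $w$ letters, we can list all classes within the size and depth bounds in time $2^{O(g(n))}$. To do so, decode all strings of length at most $g(n)$, and discard those that are invalid or exceed the bounds. Sorting arguments recursively gives canonical representatives.

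The classes over $S$ are the states of a quotient FTS. To construct its $a$-transitions, use the alphabet consisting of

- $(s,\mathrm{idle},s)$ for each $s\in S$;
- $(s,\mu,t)$ for each $\mu\in\delta(s,a)$ and $t\in\mathrm{supp}(\mu)$;
- $(s,\mu,s)$ whenever $\mu\in\delta(s,a)$ is the zero function.

It has at most $w$ letters. A term $\xi$ over this alphabet determines a *source*, by keeping first entries, a *choice*, by keeping the first two entries, and a *destination*, by keeping last entries. Its *degree* is the minimum of $\mu(t)$ over its non-idle leaves.

Call $\xi$ and its choice *legal* if the source enables $a$ and the following holds: a leaf is non-idle exactly when every subterm of the source that contains it, including the leaf itself, enables $a$. By induction on Definition 2, the $a$-transitions of a composed term $u$ are given by the legal choices with source $u$. The possibility of a destination is the degree of the corresponding $\xi$, or zero if there is none.

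For each class of legal choices of size at least $2$, give its source class one $a$-transition. The possibility of a class $C$ under this transition is the greatest degree of a $\xi$ with that choice class and with destination in $C$, or zero if there is none. Terms of size $1$ keep their original transitions. Listing the classes of all $\xi$ constructs this FTS in time $2^{O(g(n))}$.

Reordering a choice preserves legality. It also carries the terms $\xi$ extending that choice to those extending the reordered choice, preserving degrees and destination classes. Consequently, the transitions of the class of $u$ are exactly the transitions of $u$, with possibilities maximized over classes.

In the disjoint union of the FTS of terms and the quotient, each term is therefore bisimilar to its class. By (F1), passing to classes preserves distances. Applying (F2) to the quotient gives the three bounds. ∎

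*Proof of Lemma 2:* For an even node put $z=\mathbf0$ and $e=\mathbf1$. For an odd node put $z=\mathbf1$ and $e=\mathbf0$. Thus $z$ is absorbing and $e$ is neutral for the operation at the node. A node that outputs $z$ has value $z$, which is neutral for its parent. We call such a node *silent*. In each probe below, all children of the root may be silent, so $\mathbf1\in\mathrm{Out}(\pi)$.

1) Allow every non-root node to output $z$. Also allow $e$ outside $Q$, and $\gamma$ in $P$. The target is $\gamma$.

Suppose that the assertion holds. A node in $Q$ with no proper ancestor in $Q$ is then outside $P$, so it must be silent. Every node in $P$ lies below such a node. Hence the root has value $\mathbf0$ or $\mathbf1$.

Conversely, let $v$ be in $P$ with no proper ancestor in $Q$. Let $v$ output $\gamma$, let its proper ancestors output $e$, and let all other nodes be silent. The root then has value $\gamma$.

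2) Allow $\mathbf0$ and $\mathbf1$ everywhere, and also $\alpha$ and $\beta$ in $P$. Use two probes, with targets $\gamma$ and $\gamma'$.

If at most one node is in $P$, each evaluation stays in one of the chains $\{\mathbf0,\alpha,\mathbf1\}$ and $\{\mathbf0,\beta,\mathbf1\}$. Both probes then pass.

Otherwise, let two distinct nodes in $P$ output $\alpha$ and $\beta$. Let their other ancestors output $e$, and let all remaining nodes be silent. Their lowest common ancestor, which may be one of the two, has value $\gamma$ or $\gamma'$. The root has the same value, so one probe fails.

3) Take target $\gamma$ and the following outputs.

- At depths less than $i$, allow $\mathbf0$ and $\mathbf1$.
- At depth $i$, allow $z$, and also $\gamma$ in $P$.
- At depth $i+1$, allow only $e$ in $Q$ and only $z$ outside $Q$.
- At greater depths, allow only $z$.

The value of a node of depth $i+1$ is its output. It is absorbing for the parent if the node is in $Q$, and neutral otherwise. So a node of depth $i$ can have value $\gamma$ exactly when it is in $P$ and has no child in $Q$. If there is such a node, its value can be passed to the root as in 1). If there is none, all values at depths at most $i$ lie in $\{\mathbf0,\mathbf1\}$. ∎

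*Proof of Lemma 3:* The states are the elements of $X$ and $V$, the states $p^0,p^1$, and a state $p^J$ for each Refuter vertex $p$ and each set $J$ of its outgoing edges. The labels are the edges of the program, its probe vertices, and five further labels $\tau,o_1,\ldots,o_4$. The transitions are as follows, where $b\in\{0,1\}$.

- A local state $\sigma$ moves under an edge label to each result of that edge's update. Under a probe label it moves to each element of the corresponding set $O(\sigma)$. Under $\tau$ it moves to itself.
- An element of $V$ has an $o_i$-loop if its $i$th bit is $1$, and no other transitions.
- For an edge $f:p\to q$ from a Prover vertex, $p^b\xrightarrow f q^b$.
- For a Refuter vertex $p$, we have $p^0\xrightarrow\tau p^J$ for all $J$, and $p^1\xrightarrow\tau p^J$ for all $J\ne\emptyset$. For an edge $f:p\to q$, we have $p^J\xrightarrow f q^1$ if $f\in J$, and $p^J\xrightarrow f q^0$ otherwise.
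- For a probe vertex $p$ with target $\theta$, we have $p^b\xrightarrow p\mathbf1$ and $p^1\xrightarrow p\theta$.

The number of states, and the number of transitions with any one label, are $O(|X|+k)$. This gives the bound on the width.

Every local state enables all labels other than the $o_i$, and the outermost combinator is the product. So until a probe label occurs, a term enables exactly the labels of its root component, and all its components move together.

After a probe label, all components lie in $V$. Such a term has only loops. It enables $o_i$ exactly when the $i$th bit of its value is $1$, where $\|$ is evaluated as meet and $|$ as join. Two such terms are thus bisimilar exactly when their values agree.

At a probe vertex, the successors of $T(p^0,\pi)$ have the values in $\mathrm{Out}(\pi)$. The successors of $T(p^1,\pi)$ have the values in
$$\mathrm{Out}(\pi)\cup\{\theta\wedge v:v\in\mathrm{Out}(\pi)\}=\mathrm{Out}(\pi)\cup\{\theta\}.\tag{2}$$
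Here we used that $\mathbf1\in\mathrm{Out}(\pi)$ and that $\theta$ is comparable with every element of $V$.

*Pairs that are not winning.* Consider the union of $\sim$ with all pairs

(a) $\big(T(p^0,\pi),T(p^1,\pi)\big)$, where $(p,\pi)$ is not winning;

(b) $\big(T(p^\emptyset,\pi),T(p^{\{f\}},\pi)\big)$, where $f:p\to q$ leaves a Refuter vertex and $(q,\pi)$ is not winning.

We show that every move from either side can be matched within this relation. Consider a pair of type (a).

- At a probe vertex, $\theta\in\mathrm{Out}(\pi)$. By (2), both sides reach the same values.
- At a Prover vertex, copying the edge and the update results gives another pair of type (a).
- At a Refuter vertex, the two sides have the same successors, except for $T(p^\emptyset,\pi)$ on the left. Some edge $f:p\to q$ has $(q,\pi)$ not winning. Answering with $T(p^{\{f\}},\pi)$ gives a pair of type (b).

From a pair of type (b), the label $f$ leads to a pair of type (a), and every other enabled label leads to identical terms. Hence all these pairs are bisimilar.

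*Winning pairs.* We prove the stronger statement that, if $(p,\pi)$ is winning, then
$$T(p^0,\pi)\not\sim T(p^1,\rho)\quad\text{for every position }\rho.$$
The proof is by induction on the derivation in Definition 4.

At a probe vertex, the right side can reach the value $\theta$ by (2), and the left side cannot.

At a Prover vertex, let the left side make the winning move, to $T(q^0,\pi')$. Every answer has the form $T(q^1,\rho')$, and the induction hypothesis applies.

At a Refuter vertex, let the left side move to $T(p^\emptyset,\pi)$. Every answer has the form $T(p^J,\rho)$ with $J\ne\emptyset$. Choose an edge $f:p\to q$ in $J$. The unique $f$-successors are $T(q^0,\pi)$ and $T(q^1,\rho)$, which are not bisimilar by the induction hypothesis.

Since the FTS is classical, the stated distances follow. ∎

*Proof of Lemma 4:* Push negations down to the atoms. This produces strict as well as non-strict comparisons. Give each variable $x$ two flags $F_x,G_x$, chosen according to the nesting depth of its quantifier. Reserve four more flags $F,F',G,G'$ for comparisons. Say that $x$ is *placed* if $F_x$ consists of one node, of the depth over which $x$ ranges.

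By induction we construct a routine $R_\varphi$ with two properties.

- It changes only the four reserved flags and the flags of variables bound in $\varphi$. This holds whether or not any variable is placed.
- If all free variables of $\varphi$ are placed, it has a run exactly when $\varphi$ holds of the corresponding nodes.

Below, the subscript of $\mathsf{some}$ or $\mathsf{all}$ is omitted. It is the depth of the variable in the first argument.

For $D(x)$, assert $\mathsf{none}(F_x\setminus D)$. For a conjunction, run the two routines in sequence. For a disjunction, let Prover choose one of them.

For $\exists y\prec x\,\psi$, use
$$\text{guess }F_y;\quad\mathsf{single}(F_y);\quad\mathsf{some}(F_x,F_y);\quad R_\psi.$$
When $x$ is placed, the two assertions say exactly that $y$ is placed at a child of $x$.

For $\forall y\prec x\,\psi$, set $G_y:=\emptyset$ and let Prover repeat the following block any number of times:
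$$\text{guess }F_y;\quad\mathsf{single}(F_y);\quad R_\psi;\quad G_y:=G_y\cup F_y.$$
Then assert $\mathsf{all}(F_x,G_y)$. If the formula holds, Prover obtains a run by visiting the children of $x$ one at a time. Conversely, in any run, each child of $x$ enters $G_y$ in an iteration where $y$ is placed at that child and $R_\psi$ is completed. So $\psi$ holds for that child. Iterations in which $F_y$ is empty or lies elsewhere do no harm, by the first property.

For $\#(x,D)\le\#(y,D')$, clear $G$ and $G'$, and let Prover repeat
$$\begin{gathered}\text{guess }F;\quad\text{guess }F';\quad\mathsf{single}(F);\quad\mathsf{some}\big(F_y,(F'\cap D')\setminus G'\big);\\ G:=G\cup F;\quad G':=G'\cup F'.\end{gathered}$$
Then assert $\mathsf{all}(F_x,G\cup\overline D)$, where $\overline D$ is the complement of $D$. Each iteration adds at most one node to $G$. It also adds to $G'$ at least one new child of $y$ with data in $D'$. A run with $k$ iterations therefore gives
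$$\#(x,D)\le k\le\#(y,D').$$
Conversely, if the comparison holds, Prover obtains a run by taking one node on each side per iteration. For a strict comparison, append the assertion $\mathsf{some}(F_y,D'\setminus G')$.

The two quantifiers over children of the root are treated like the other universal quantifiers. Their final assertion is that no node of depth $1$ lies outside $G_x$, respectively $G_y$, which is an instance of $\mathsf{none}$.

Each clause adds a bounded number of vertices, of out-degree at most $3$. Each update has at most two results per state. ∎

*Proof of Lemma 5:* 1) *The board.* The cells are the nodes of depth $h-1$. For $1\le i\le h-1$, every node of depth $i-1$ has $b_i$ children. Thus a node of depth $i$ has $N_i=b_{i+1}\cdots b_{h-1}$ cells in its subtree, with $N_{h-1}=1$.

Put $L_0=m$ and $L_i=\lceil\lg L_{i-1}\rceil$ for $1\le i\le h-2$. For $i=h-1,\ldots,1$ in turn, choose
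$$b_i=\lceil L_{i-1}/N_i\rceil.$$
Then $L_{i-1}\le N_{i-1}<L_{i-1}+N_i$. Since all $L_i\le m$, we obtain
$$m\le N_0\le hm,\qquad b_{h-1}=L_{h-2}=O(\ell_h(m)),$$
and
$$b_i\le L_{i-1}\le2^{L_i}\le2^{N_i}\qquad(1\le i\le h-2).\tag{3}$$

Number the children of each node of depth less than $h-1$, starting from $0$. For a node $x$ of depth $i$, where $1\le i\le h-1$, let $\mathrm{id}(x)$ be its number, and put $\mathrm{nx}(x)=(\mathrm{id}(x)+1)\bmod b_i$. Order the cells lexicographically by the numbers along their paths from the root.

*The auxiliary data.* For each $f\in\{\mathrm{id},\mathrm{nx}\}$, we record $f(x)$ as follows.

If $x$ has depth $i\le h-2$, write $f(x)$ with $N_i$ bits, which is possible by (3). Store the $j$th bit in the $j$th cell below $x$, in a field named $f_i$. Each cell receives $2(h-2)$ bits in all.

If $x$ is a cell, put $B=\max\{2,\lceil b_{h-1}^{1/r}\rceil\}$ and write $f(x)$ with $r$ digits in base $B$. For each $k\le r$, give $x$ as many children of *color* $(f,k)$ as the $k$th digit specifies. These children are leaves, and their only data are their colors.

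Each cell also stores its *carry*. This is the greatest depth $i$ at which the number on its path is less than $b_i-1$. The last cell has carry $0$.

The board has height at most $h$. Its number of nodes is at most
$$1+(h-1+2rB)N_0=O(m\,\ell_h(m)^{1/r}),$$
and it can be constructed in polynomial time. For fixed $h$ and $\Gamma$, there are $O(r)$ data values.

*Comparing numbers.* By downward induction on $i$, we define formulas $E_i^f(x,y)$ which say, for any two nodes of depth $i$, that $f(x)=\mathrm{id}(y)$. For cells, take
$$E_{h-1}^f(x,y)\ =\ \bigwedge_{k=1}^r\big[\#(x,(f,k))=\#(y,(\mathrm{id},k))\big].$$
For $i<h-1$, quantify universally over paths $x_{h-1}\prec\cdots\prec x_{i+1}\prec x$ and $y_{h-1}\prec\cdots\prec y_{i+1}\prec y$, and require
$$\bigwedge_{j=i+1}^{h-1}E_j^{\mathrm{id}}(x_j,y_j)\ \Longrightarrow\ f_i(x_{h-1})=\mathrm{id}_i(y_{h-1}).$$
The premise says that the two cells have the same rank below $x$ and below $y$. The formula therefore compares the two binary expansions bit by bit.

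*Consecutive cells.* Let $x_1,\ldots,x_{h-1}$ and $y_1,\ldots,y_{h-1}$ be paths from children of the root to cells. By the rule for adding one in mixed radix, $y_{h-1}$ immediately follows $x_{h-1}$ exactly when
$$\bigvee_{k=1}^{h-1}\Big[\mathrm{carry}(x_{h-1})=k\ \wedge\bigwedge_{j<k}E_j^{\mathrm{id}}(x_j,y_j)\ \wedge\bigwedge_{j\ge k}E_j^{\mathrm{nx}}(x_j,y_j)\Big].$$
Require, for all pairs of paths, that this condition imply that the two contents are related by $R$. With $x_1$ and $y_1$ quantified first, this is a sentence in the sense of Definition 5. Its quantifier depth depends only on $h$, and its length is $O(r)$ for fixed $h$ and $\Gamma$. Lemma 4 now gives the routine and the stated bounds.

2) Take a path consisting of the root followed by $m$ cells, ordered from top to bottom. The routine first sets a flag $G$ on all cells. It then repeats
$$\text{guess }F;\quad\mathsf{none}(F\setminus G);\quad\mathsf{single}(F);\quad\mathsf{cover}(G\setminus F,F).$$
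If $G$ is nonempty, these assertions hold exactly when $F$ consists of its topmost cell.

After each repetition, Prover names a data value and asserts that no node in $F$ has different data. The finite control compares the named content with the preceding one, if any, and continues only if they are related by $R$. It then sets $G:=G\setminus F$, and exits exactly when the named data mark the last cell. Every run thus reads all cells in order, so the routine checks $R$. ∎

*Proof of Theorem 2:* By the time hierarchy theorem [13], some language decidable in time $2^{O(m)}$ is not decidable in time $O(2^m)$. Take its marked union with an EXPTIME-complete language that has been padded to be decidable in time $2^{O(m)}$. The resulting language $L$ is EXPTIME-hard and decidable in time $2^{O(m)}$, but not in time $O(2^m)$.

Deterministic time $2^{O(m)}$ equals alternating space $O(m)$ [12]. After enlarging the tape alphabet, we may therefore fix a one-tape alternating machine $M$ that accepts $L$ and never leaves the $m$ cells of its input. The ends of the input are marked. We may assume that each step moves the head, that universal configurations have at least one successor, and that rejecting configurations are existential ones with no successor.

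Let the content of a cell consist of a tape symbol and two bits $H,H'$. Use a family of tapes from Lemma 5. A configuration of $M$ is represented by writing its tape in the first $m$ cells, with blanks after them, and setting $H$ exactly at the scanned cell. The state of $M$ is kept in the finite control of a program.

At an accepting state, the program goes to the probe of $\mathsf{none}(\emptyset)$, which always passes. At any other state it does the following.

1. Prover names a symbol, and the program asserts that no cell in $H$ holds a different symbol.
2. A transition of $M$ for this state and symbol is chosen. Prover chooses it at an existential state, and Refuter at a universal state.
3. Prover guesses $H'$ on the cells. For a move to the right, the routine of Lemma 5 checks that $H'(y)=H(x)$ whenever $y$ immediately follows $x$. The program also asserts that the first cell is not in $H'$. A move to the left is symmetric.
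4. The cell in $H$ writes the new symbol, the program sets $H:=H'$, and the control enters the new state.

Exactly one cell is in $H$, so step 1 forces Prover to name the scanned symbol. Step 3 can be completed exactly when $H'$ consists of the new head position. Hence a completed round performs precisely the chosen transition of $M$, and every available transition can be performed.

Acceptance by $M$ and winning for Prover are both defined as least fixed points. It follows that, for the initial vertex $p$ and the position $\pi_x$ representing an input $x$,
$$(p,\pi_x)\text{ is winning}\iff x\in L.$$
The program does not depend on $x$ or on its length $m$.

Apply Lemma 3, and put $c_0=p^0$ and $c_1=p^1$. The terms $T(c_0,\pi_x)$ and $T(c_1,\pi_x)$ form an instance of the replacement problem, constructible in polynomial time. Their distance is $1$ if $x\in L$, and $0$ otherwise. Since EXPTIME is closed under complement, this proves EXPTIME-hardness. Membership follows from Theorem 1.

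For the first claim, use the tapes of Lemma 5(1). The machine $M$ is fixed, so the numbers of local states and program vertices are $O(r)$, with constants depending only on $h$. Out-degrees and numbers of update results are bounded independently of $r$. By Lemma 3, the width is at most $C_hr$.

The instance has depth at most $h$, and its size satisfies $m\le n=O(m\,\ell_h(m)^{1/r})$. Since $\ell_h$ is nondecreasing,
$$n/\ell_h(n)^{1/r}\le n/\ell_h(m)^{1/r}=O(m).$$
An algorithm with running time $2^{o(n/\ell_h(n)^{1/r})}$ would thus decide $L$ in time $2^{o(m)}$, contrary to the choice of $L$.

For the second claim, use the tapes of Lemma 5(2). Now $n=m+1$, and running time $2^{o(n)}$ gives the same contradiction. ∎
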